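# AN EXACT CHARACTERIZATION OF THE VALUE FUNCTIONS OF COMMUTATIVE BILINEAR MINIMAX CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the value functions of a class of minimax control problems. The dynamics are bilinear, with commuting matrices that annihilate the drift, the control set is an $\ell^1$ ball, and the data are polynomials with rational coefficients. For finitely many parameters the value function is subanalytic. Now let the parameter range over a cube, and allow auxiliary state variables. Then a function of time and state is such a value function, on a box of initial data away from the final time, if and only if it is Lipschitz and its epigraph is in NP. With real analytic costs, NP is replaced by NP/poly. In particular, the Lipschitz regularity stated by Patzi Aquino and Silva is sharp: a value function with polynomial data can be nowhere twice differentiable, have a singular set of full Hausdorff dimension, and be nowhere monotone along an initial arc of an optimal process. The polynomial class is closed under change of sign if and only if NP = coNP. Unconditionally, no fixed dimension of the parameter cube produces the whole class.

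**Keywords.** Minimax optimal control; value function; dynamic programming; ensemble control; computational complexity.

**2020 Mathematics Subject Classification.** 49K35, 49L20, 49N60, 68Q15.

## 1. Introduction

We study the minimax optimal control problem

$$(P_{t,z})\quad\begin{cases}\text{Minimize }\ \max\limits_{\alpha\in\mathscr A}g(x(T,\alpha),\alpha)\ \text{ over measurable }u:[t,T]\to\Omega,\\ \dot x(s,\alpha)=f(x(s,\alpha),u(s),\alpha)\quad\text{a.e. }s\in[t,T],\\ x(t,\alpha)=z\in\mathbb R^n,\end{cases}$$

where $\mathscr A$ is a compact set of parameters. Its infimum is the value function $V(t,z)$. We write $W(t,z,\alpha)$ for the infimum when $\mathscr A$ is replaced by $\{\alpha\}$.

Vinter [1] proved a maximum principle for such problems, and Scagliotti [2] studied their approximation by finite parameter sets. For averaged costs, Aronna, Palladino and Sierra [3] developed dynamic programming on an infinite-dimensional state space. Patzi Aquino and Silva [4] proposed dynamic programming for the minimax problem in the original space $\mathbb R^n$. They state three properties of $V$:

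- $V=\max_\alpha W$ [4, Proposition 5.2];
- $V$ is Lipschitz [4, Corollary 5.3];
- $s\mapsto V(s,x(s,\alpha))$ is nondecreasing along feasible processes and constant along optimal ones [4, Proposition 5.4].

The second property follows directly from Gronwall's lemma. The first is false. For $\dot x=u$, $\Omega=\mathscr A=[-1,1]$, $g=(x-\alpha)^2$, $z=0$ and $T-t=1$, one has $V=1$ and $W=0$. We shall see that the third also fails.

This leaves the question of what is true of $V$ beyond Lipschitz continuity, at least for very regular data. For a single parameter and smooth data, the value function is locally semiconcave [5]. It is therefore twice differentiable almost everywhere, and its singular set has codimension at least one. Analytic control problems can nevertheless have non-subanalytic optimal costs, as shown by Łojasiewicz and Sussmann [6], and chaotic optimal syntheses, as shown by Hildebrand, Lokutsievskiy and Zelikin [7]. Those results exhibit particular kinds of irregularity, but do not describe which functions occur.

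We give such a description for the commutative bilinear problems defined in Section 2, with $\mathscr A$ a cube. The dimensions may depend on the function, and the function is prescribed on a box of initial data away from the final time. For rational polynomial data there are exactly two restrictions: the function is Lipschitz, and upper bounds for it have short certificates. The realization half of the theorem applies, of course, to every larger class of problems.

The closest earlier results come from complexity theory. Friedman [8] and Ko [9] related NP to maxima of polynomial-time computable functions, and our notion of an NP epigraph is adapted from their work. In their setting the function being maximized contains the computation, whereas our polynomial data consist of finitely many rational numbers. Bournez, Graça and Pouly [10] characterized P by polynomial differential equations whose solutions have polynomial length. They asked for a natural analogue for NP and suggested differential inclusions. Corollary 5.2 gives one in terms of minimax control, with a fixed horizon and no condition on lengths.

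The proof uses several known ideas. Kupka [11] stored binary digits in the variables of a polynomial on an infinite-dimensional space. Denef and Lipshitz [12] encoded discrete problems through operators that act diagonally on power series. The simulation of machines by tilings is classical [13]. So is the generation of monomials in the parameter by oscillating controls, which underlies approximate ensemble controllability [14, 15]. The difficulty here is exactness. One finite system of equations must handle all precisions at once, and violating it by $\delta$ must change its output by only $O(\delta)$.

Section 2 contains the hypotheses and preliminary results. Section 3 treats finite parameter sets and states the main theorem, which is proved in Section 4. Section 5 derives its consequences, and Section 6 discusses its limits.

## 2. Notation and Preliminary Results

We put $\mathbb N=\{0,1,\dots\}$, identify $\mathbb C$ with $\mathbb R^2$, and write $|\cdot|_1$ for the real $\ell^1$ norm. For complex vectors, $\zeta\cdot p=\sum_i\zeta_ip_i$, and $\zeta\xi$ is the coordinatewise product. For an entire function $F$, $F[\nu]$ is the coefficient of $\zeta^\nu$, and $\|F\|=\sum_\nu|F[\nu]|$. A family of entire functions is *Gaussian* if $|F[\nu]|\le C2^{-|\nu|^2/C}$ with one constant $C$ for the whole family. Constants $C$ may change from line to line.

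Throughout, $T=2$. We use the following hypotheses, where $\alpha\in\mathbb R^d$.

**B1)** The control is $u=(a,b)\in\mathbb R^{m_1}\times\mathbb R^{m_2}$, the control set is $\Omega=\{|a|_1+|b|_1\le1\}$, and
$$f(x,u,\alpha)=A(a,\alpha)x+B(\alpha)b+c(\alpha),\qquad A(a,\alpha)=\sum_ja_jA_j(\alpha).$$
The entries of $A_j$, $B$ and $c$ are polynomials with rational coefficients.

**B2)** $A_iA_j=A_jA_i$ and $A_jc=0$ for all $i,j,\alpha$.

**B3)** The cost $g$ is a polynomial with rational coefficients.

**B3′)** The cost $g$ is real analytic on $\mathbb R^n\times\mathbb R^d$.

A *polynomial problem* satisfies B1)–B3) with $\mathscr A=[-1,1]^d$, $d\ge1$. An *analytic problem* is defined in the same way with B3′). These problems satisfy hypotheses H1)–H6) of [4] once $f$ and $g$ are multiplied by a smooth cutoff in $x$. The cutoff can be chosen so that nothing changes for initial states in a given bounded set.

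Put $p(s)=\int_s^Ta$. By B2) and variation of constants,
$$x(T,\alpha)=e^{A(p(t),\alpha)}z+(T-t)c(\alpha)+\int_t^Te^{A(p(s),\alpha)}B(\alpha)b(s)\,ds.\tag{2.1}$$
Controls can be restricted to shorter intervals or extended by zero. Hence (2.1) shows that $V$ is Lipschitz on bounded sets.

**Definition 2.1.** Let $v:[0,1]^{1+q}\to\mathbb R$.

(a) A problem with $n\ge q$ *represents* $v$ if $V(t,(y,z'))=v(t,y)$ on the box
$$\mathcal B=\{(t,y,z'):\ (t,y)\in[0,1]^{1+q},\ z'\in[-1,1]^{n-q}\}.$$

(b) A *query* is a triple $(k,w,h)$, where $k\ge1$ is written in unary, and $w\in[0,1]^{1+q}$ and $h\in\mathbb R$ have coordinates in $2^{-k}\mathbb Z$, written in binary. The function $v$ has an *NP epigraph* if some set $\mathcal L\in\mathrm{NP}$ of queries satisfies
$$v(w)\le h\ \Longrightarrow\ (k,w,h)\in\mathcal L\ \Longrightarrow\ v(w)\le h+2^{-k}.\tag{2.2}$$
It has an *NP/poly epigraph* if the verifier for $\mathcal L$ may also read an advice string of polynomial length that depends only on $k$.

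Every problem represents the restriction of its own value function to $[0,1]^{1+n}$. Every function computable to $k$ binary digits in time polynomial in $k$ has an NP epigraph.

### 2.1. Preliminary results

We use the following known facts.

**F1)** Nonnegativity on $[-1,1]^d$ of an integer polynomial of degree at most $\Delta\ge2$, with coefficients of at most $\beta$ bits, can be decided in $\beta^{O(1)}(d\Delta)^{O(d)}$ steps. The constants are absolute [16].

**F2)** A function that is real analytic near a compact box can be approximated on it within $2^{-k}$ by a polynomial of degree $O(k)$ with dyadic coefficients of $O(k)$ bits. This is Bernstein's theorem, obtained by truncating and rounding the tensor Chebyshev series.

**F3)** For each $e$, some language in NP is not recognizable in nondeterministic time $O(j^e)$ on words of length $j$ [17].

**F4)** A function defined by a first-order formula over the real field, using restrictions of analytic functions to compact boxes, is subanalytic. It is analytic outside a subanalytic set of positive codimension [18].

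A *polygon* is a list $\Pi=(p^0,\dots,p^J;b^1,\dots,b^J)$ with $p^j\in\mathbb R^{m_1}$ and $b^j\in\mathbb R^{m_2}$. With $p^{J+1}=0$, its *length* is $\sum_{j=0}^J|p^j-p^{j+1}|_1+\sum_{j=1}^J|b^j|_1$. We put
$$x_\Pi(\alpha)=e^{A(p^0,\alpha)}z+(T-t)c(\alpha)+\sum_{j=1}^Je^{A(p^j,\alpha)}B(\alpha)b^j.\tag{2.3}$$

**Lemma 2.2.** *Assume B1) and B2).*

*(i) If $\Pi$ has length at most $T-t$, then $x_\Pi=x(T,\cdot)$ for some control.*

*(ii) Let $\Phi(p)$ be an $N\times m_2$ matrix depending continuously on $p$. For every control there is a polygon of length at most $T-t$ with $J=N+1$, $p^0=p(t)$ and*
$$\sum_j\Phi(p^j)b^j=\int_t^T\Phi(p(s))b(s)\,ds.$$

*Proof.* (i) Move $p$ through $p^0,\dots,p^{J+1}$ at unit speed, with $b=0$. At each $p^j$ with $1\le j\le J$, stop for time $|b^j|_1$ and apply $b=b^j/|b^j|_1$. Use the zero control for the remaining time.

(ii) Let $m=\int_t^T|b|_1$, and assume $m>0$, the other case being trivial. The integral divided by $m$ lies in the convex hull of the compact set of vectors $\pm\Phi(p(s))e_i$. By Carathéodory's theorem it is a convex combination of $N+1$ of them, say $\pm\Phi(p(s_j))e_{i_j}$ with weights $\lambda_j$. Order the $s_j$ increasingly, and take $p^j=p(s_j)$ and $b^j=\pm m\lambda_je_{i_j}$. The length is at most $\int_t^T(|a|_1+|b|_1)\le T-t$. □

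## 3. The Main Results: The Value Functions of Problem (P)

### 3.1. Finitely many parameters

**Proposition 3.1.** *Assume B1), B2) and B3′), and let $\mathscr A$ be finite. On every compact box of initial data, $V$ is subanalytic, and it is analytic outside a subanalytic set of positive codimension.*

*Proof.* Apply Lemma 2.2 with $\Phi(p)=(e^{A(p,\alpha)}B(\alpha))_{\alpha\in\mathscr A}$. It gives
$$V(t,z)=\min_\Pi\max_{\alpha\in\mathscr A}g(x_\Pi(\alpha),\alpha),$$
where $\Pi$ ranges over the polygons with $J=n|\mathscr A|+1$ and length at most $T-t$. This is a compact semialgebraic family, so F4) applies. □

### 3.2. A cube of parameters

**Theorem 3.2.** *Let $q\ge1$ and $v:[0,1]^{1+q}\to\mathbb R$.*

*(i) Some polynomial problem represents $v$ if and only if $v$ is Lipschitz and has an NP epigraph.*

*(ii) Some analytic problem represents $v$ if and only if $v$ is Lipschitz and has an NP/poly epigraph.*

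*(iii) In either case the problem can be chosen so that $g$ has degree at most two in $x$, the drift satisfies $c(\mathscr A)\subset\{0\}^q\times[-1,1]^{n-q}$, and every $(t,z)\in\mathcal B$ has an optimal control that vanishes on $[t,1]$. If $v\ge0$, one can also arrange that $\max_\alpha W=0$ on $\mathcal B$.*

By (iii), the gap $V-\max_\alpha W$ of a polynomial problem can be any nonnegative Lipschitz function with an NP epigraph.

## 4. Proof of Theorem 3.2

We first prove necessity. For sufficiency, we describe the epigraph of $v$ by tilings, and the tilings by functional equations for entire functions. The controller then chooses these functions, and the maximum over $\alpha$ checks the equations.

### 4.1. Necessity

Suppose that a polynomial problem represents $v$. We have already seen that $v$ is Lipschitz. Given a query $(k,(t,y),h)$, put $z=(y,0)$ and $\epsilon=2^{-k-3}$.

Replace the exponential in (2.1) and (2.3) by its Taylor polynomial of degree $O(k)$, and call the results $\tilde x_u$ and $\tilde x_\Pi$. Choose the degree so that the value of $g$ changes by at most $\epsilon$, for every $\alpha\in\mathscr A$, every control and every polygon of length at most $2$. As functions of $\alpha$, both $\tilde x_u$ and $\tilde x_\Pi$ are polynomials of degree $O(k)$. They lie in a space of dimension $N=O(k^d)$.

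The witness is a polygon with $J=N+1$ and dyadic entries of $O(k)$ bits. The verifier accepts if its length is at most $T-t$ and
$$g(\tilde x_\Pi(\alpha),\alpha)\le h+4\epsilon\qquad\text{for all }\alpha\in[-1,1]^d.\tag{4.1}$$
If it accepts, Lemma 2.2(i) gives $v(t,y)\le h+5\epsilon$.

Conversely, let $v(t,y)\le h$, and take a control $u$ of cost at most $h+\epsilon$. Lemma 2.2(ii), applied to the coefficients of the polynomials in $\alpha$, gives a polygon with $\tilde x_\Pi=\tilde x_u$. Round the entries of $p^j-p^{j+1}$ and $b^j$ towards zero, keeping $k+\lceil\log_2J\rceil+O(1)$ digits. The length does not increase, and the left side of (4.1) is then at most $h+3\epsilon$. This proves (2.2).

After clearing denominators, (4.1) concerns a polynomial of degree $O(k)$ with coefficients of $O(k^2)$ bits, provided $h$ is bounded. This polynomial can be computed in time $k^{O(d)}$. By F1), for bounded $h$ the verifier runs in time
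$$O(k^{c_0d}),\qquad c_0\text{ an absolute constant}.\tag{4.2}$$
Only the implied constant depends on the problem. Queries with $|h|$ large are answered at once.

For an analytic problem, the advice is a polynomial given by F2) that is within $\epsilon$ of $g$ on a box containing all the relevant points. Use it in place of $g$ in (4.1). The two bounds above become $h+6\epsilon$ and $h+4\epsilon$, which still suffices.

### 4.2. Tilings

From now on $v$ is Lipschitz, with an NP epigraph in case (i) and an NP/poly epigraph in case (ii). We may assume $0\le v\le1$. Indeed, the hypotheses are preserved under $v\mapsto2^{-j}(v+j')$ with $j,j'\in\mathbb N$, and this change can be undone on $g$. If $v\ge0$, we take $j'=0$.

Let $L$ be an integer Lipschitz constant of $v$ for $|\cdot|_1$. Put $\ell=q+2$ and
$$K=\{(w,h)\in[0,1]^\ell:\ h\ge v(w)\}.$$

A *tile system* consists of:

- a finite set $\Sigma$ of tiles, with lists of forbidden horizontal and vertical pairs;
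- lists of tiles forbidden in the bottom row and in the left column;
- maps $\mathrm{dig}_0,\dots,\mathrm{dig}_\ell:\Sigma\to\{0,1\}$ and a binary sequence $(\mathfrak a_j)_{j\in\mathbb N}$.

A *tiling of side* $m\le\infty$ is a map $\tau:\{j\in\mathbb N:j<m\}^2\to\Sigma$ that contains nothing forbidden and satisfies $\mathrm{dig}_0\tau(j,0)=\mathfrak a_j$. For $k\le m$, define $\eta^k(\tau)\in[0,1]^\ell$ by
$$\eta_i^k(\tau)=\sum_{j<k}2^{-j-1}\mathrm{dig}_i\tau(j,0).$$

**Claim 4.1.** *There are a tile system, with $\mathfrak a=0$ in case (i), and an integer $r\ge2$ such that:*

*(a) every point of $K$ is $\eta^\infty(\tau)$ for some infinite tiling $\tau$;*

*(b) for large $k$, every tiling of side at least $k^r$ satisfies $\operatorname{dist}(\eta^k(\tau),K)\le C2^{-k}$.*

*Proof.* Consider a deterministic machine with one head on a one-way infinite tape. The tape has a work track and $\ell+2$ read-only binary tracks. These hold the digits of a point of $[0,1]^\ell$, a sequence of witnesses, and the concatenation $\mathfrak a$ of the advice strings. The $k$th witness and the $k$th advice string occupy blocks of prescribed length, polynomial in $k$.

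At stage $k=1,2,\dots$, the machine truncates the point to $k$ digits, obtaining $(w^k,h^k)$. It runs the verifier on the query
$$\big(k,\ w^k,\ h^k+(L(q+1)+1)2^{-k}\big)$$
with the $k$th witness and advice, and rejects if the verifier does. For some $r\ge2$ and all large $k$, the first $k$ stages take less than $(k^r-1)/2$ steps.

By (2.2), for a point of $K$ there are witnesses with which the machine never rejects. Also by (2.2), passing stage $k$ implies that $(w^k,h^k)$ is within $C2^{-k}$ of $K$.

Let the content of a cell include the machine state when the head is there, and let cell $-1$ hold a marker $\#$. The next content of a cell is a function of the present contents of that cell and its two neighbours. Take as tiles the triples of contents that contain no rejecting state and in which only the first entry may be $\#$. Impose these rules:

- Horizontal neighbours overlap consistently.
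- The middle entry above a tile is the next content determined by that tile.
- In the left column, the first entry is $\#$.
- In the bottom row, the middle entry has a blank work track. It carries the head, in its initial state, if the first entry is $\#$, and no head otherwise.

The maps $\mathrm{dig}_i$ read the advice and digit tracks of the middle entry.

A run that never rejects gives an infinite tiling, which proves (a). In a tiling of side $m$, the middle entries at positions $(i,j)$ with $i+j<m$ agree with the run on any tape extending the bottom row, by induction on $j$. At time $j$ the head is at a position $i\le j$. Hence the machine does not reject up to time $(m-1)/2$, which proves (b). □

### 4.3. Functional equations

We consider finite systems of equations for finitely many unknown entire functions. A *term* is an expression $F(\pi(\zeta))$, where $F$ is an unknown and $\pi$ is a polynomial map with rational coefficients. Each equation states that a polynomial in $\zeta$ and finitely many terms vanishes identically. This polynomial has rational coefficients and degree at most two in the terms. In case (ii), one equation will also contain a given entire function as a summand.

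The *defect* of an equation is the difference of its two sides. An *$(M,\delta)$-solution* is a choice of unknowns of norm at most $M$ for which every defect has norm at most $\delta$. Constants may depend on $M$.

**Claim 4.2.** *Let $F_0,\dots,F_J$ be unknowns, and let $H$ be an unknown or zero. Let $\phi_1,\dots,\phi_J$ be affine maps between multi-indices, with coefficients in $\mathbb N$. The relation*
$$H[\nu]=F_0[\nu]\prod_{j=1}^JF_j[\phi_j(\nu)]\qquad\text{for all }\nu\tag{4.3}$$
*can be imposed by adding finitely many unknowns and equations, in the following sense.*

*(a) In an $(M,\delta)$-solution, the absolute errors in (4.3) have sum at most $C\delta$.*

*(b) A Gaussian family satisfying (4.3) extends to a Gaussian family of exact solutions of the new equations.*

*Proof.* Put $P_0=F_0$, and add unknowns $P_1,\dots,P_J$ with
$$P_j(\zeta,\xi_1,\dots,\xi_j)=P_{j-1}(\zeta,\xi_1,\dots,\xi_{j-1})F_j(\xi_j).$$
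Write $\xi=(\xi_1,\dots,\xi_J)$ and $\phi(\nu)=(\phi_j(\nu))_j=S\nu+\mu_0$. Let $\xi^S$ be the vector of monomials with $(\xi^S)^\nu=\xi^{S\nu}$. Let $\beta$ be a vector of distinct primes, one for each coordinate of $\xi$. Add an unknown $R$ and the equation
$$P_J(\zeta,\xi)-\xi^{\mu_0}H(\zeta\xi^S)=\beta^{\mu_0}R(\beta^S\zeta,\xi)-R(\zeta,\beta\xi).$$
For the coefficient of $\zeta^\nu\xi^\mu$, it reads
$$P_J[\nu,\mu]-\mathbf 1_{\mu=\phi(\nu)}H[\nu]=(\beta^{\phi(\nu)}-\beta^\mu)R[\nu,\mu].\tag{4.4}$$
The right side vanishes when $\mu=\phi(\nu)$. Since $\|P_J-F_0(\zeta)\prod_jF_j(\xi_j)\|\le C\delta$, this gives (a).

When $\mu\ne\phi(\nu)$, the factor $\beta^{\phi(\nu)}-\beta^\mu$ is a nonzero integer. So if (4.3) holds, (4.4) has a solution with $|R[\nu,\mu]|\le|P_J[\nu,\mu]|$. Products of Gaussian families in separate variables are Gaussian, which gives (b). □

We next place the tile positions among the Taylor coefficients. Put $D=2r+1$. For $\nu\in\mathbb N^D$, write $\bar\nu_j=\nu_1+\dots+\nu_j$, and define Cantor's enumeration
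$$\kappa(\nu)=\sum_{j=1}^D\kappa_j(\bar\nu_j),\qquad\kappa_j(m)=\binom{m+j-1}{j}.$$
Pascal's rule gives
$$\kappa_j(m+1)=\kappa_j(m)+\kappa_{j-1}(m+1)=1+\sum_{i=1}^j\kappa_i(m).\tag{4.5}$$
Define the *successor* of a multi-index by the $D$ rules
$$(m,0^{j-1},m'+1,\nu'')\mapsto(0^{j-1},m+1,m',\nu'')\quad(1\le j<D),\qquad(m,0^{D-1})\mapsto(0^{D-1},m+1),$$
where $0^j$ is a string of $j$ zeros.

Every multi-index has exactly one successor, and every nonzero multi-index is a successor. By (4.5), taking the successor increases $\kappa$ by one. Hence $\kappa:\mathbb N^D\to\mathbb N$ is a bijection. Taking the successor does not decrease $|\nu|$, so $\kappa$ maps each set $\{|\nu|\le N\}$ onto an initial segment of $\mathbb N$.

Write the $j$th rule as $\phi_j(\lambda)\mapsto\phi_j'(\lambda)$, where $\lambda\in\mathbb N^D$ lists the free entries and possibly some unused ones. The maps $\phi_j,\phi'_j$ are affine with coefficients in $\mathbb N$. Every $\nu$ equals some $\phi_j(\lambda)$ with $|\lambda|\le|\nu|$.

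Define the weights
$$\theta_j(m)=2^{-\kappa_j(m)},\qquad\psi(m)=\theta_D(m)/\theta_2(m),\qquad\gamma_\nu=\theta_2(|\nu|)=2^{-|\nu|(|\nu|+1)/2}.$$
They satisfy
$$2^{-\nu_1}\psi(|\nu|)\prod_{j=2}^{D-1}\theta_j(\bar\nu_j)=2^{-\kappa(\nu)}/\gamma_\nu.\tag{4.6}$$

Our system is the following. Relations between coefficients are imposed through Claim 4.2.

**E1)** With $\Gamma_0=1$, for $1\le j\le D$,
$$\Gamma_j(\zeta_1,\dots,\zeta_j)=\Gamma_{j-1}(\zeta_1,\dots,\zeta_{j-1})+\tfrac12\zeta_j\Gamma_j(\zeta_1/2,\dots,\zeta_j/2).$$

**E2)** For functions of one variable, with $\Theta_2=\Gamma_1$ and $3\le j\le D$,
$$\Theta_j=1+\zeta H_j,\quad H_j[m]=\Theta_j[m]\Theta_{j-1}[m+1],\qquad\Psi=1+\zeta H,\quad H[m]=\prod_{j=3}^D\Theta_j[m].$$

**E3)** For functions $G$ and $G_\sigma$, $\sigma\in\Sigma$, on $\mathbb C^D\times\mathbb C^D$,
$$G(\zeta,\xi)=\Gamma_D(\zeta)\Gamma_D(\xi),\qquad G=\sum_\sigma G_\sigma,\qquad G_\sigma[\nu,\mu]G_{\sigma'}[\nu,\mu]=0\quad(\sigma\ne\sigma').$$

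**E4)** $G_\sigma(\zeta,0)=0$ if $\sigma$ is forbidden in the bottom row, and $G_\sigma(0,\xi)=0$ if $\sigma$ is forbidden in the left column.

**E5)** For each forbidden horizontal pair $(\sigma,\sigma')$ and $1\le j\le D$,
$$G[\lambda,\mu]\,G_\sigma[\phi_j(\lambda),\mu]\,G_{\sigma'}[\phi'_j(\lambda),\mu]=0.$$
For vertical pairs, the same relation holds with the two arguments exchanged.

**E6)** $Z_i(\zeta)=\sum_\sigma\mathrm{dig}_i(\sigma)G_\sigma(\zeta,0)$ for $0\le i\le\ell$, and $Z_0(\zeta)=\sum_\nu\gamma_\nu\mathfrak a_{\kappa(\nu)}\zeta^\nu$. In case (i), the last equation is $Z_0=0$.

**E7)** $Y_i[\nu]=Z_i[\nu]\,\Psi[|\nu|]\prod_{j=2}^{D-1}\Theta_j[\bar\nu_j]$ for $1\le i\le\ell$.

The *output* is the vector $\eta\in\mathbb R^\ell$ with $\eta_i=\frac12\operatorname{Re}Y_i(\frac12,1,\dots,1)$.

**Claim 4.3.** *(a) There is a Gaussian family of exact solutions whose outputs include every point of $K$.*

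*(b) For every $M$ there is $C$ such that every $(M,\delta)$-solution satisfies $\operatorname{dist}(\eta,K)\le C\delta$.*

*Proof.* (a) Take an infinite tiling $\tau$, and set
$$\Gamma_j[\nu]=\theta_2(|\nu|),\qquad\Theta_j[m]=\theta_j(m),\qquad\Psi[m]=\psi(m),\qquad G[\nu,\mu]=\gamma_\nu\gamma_\mu,\tag{4.7}$$
$$G_\sigma[\nu,\mu]=\gamma_\nu\gamma_\mu\mathbf 1_{\tau(\kappa(\nu),\kappa(\mu))=\sigma}.$$
Define the remaining unknowns by their equations. Then E1) holds because $\theta_2(m)=2^{-m}\theta_2(m-1)$, E2) holds by (4.5), and E3)–E6) hold because $\tau$ is a tiling.

We have $\theta_j\le\theta_2$ for $j\ge2$, $\psi\le1$ and $\psi(m+1)\le\theta_2(m)$. With Claim 4.2(b), this shows that the family is Gaussian, uniformly in $\tau$. By (4.6), the output is $\eta^\infty(\tau)$. Now use Claim 4.1(a).

(b) The output is bounded in terms of $M$, so it suffices to treat small $\delta>0$.

*Step 1: the weights.* We show that $\Gamma_j$, $\Theta_j$, $\Psi$ and $G$ are within $C\delta$ in norm of the functions in (4.7).

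For $\Gamma_j$ this follows by induction on $j$, since the operator $F\mapsto\frac12\zeta_jF(\zeta/2)$ has norm at most $\frac12$. Let $e_j$ be the norm of the error in $\Theta_j$. Since $\theta_{j-1}(m+1)\le\frac12$, E2) and Claim 4.2(a) give
$$e_j\le\tfrac12e_j+Me_{j-1}+C\delta.$$
Hence $e_j\le C\delta$. The estimates for $\Psi$ and $G$ follow from their product formulas.

*Step 2: a finite tiling.* Let $N_\delta$ be the largest integer with $\theta_2(N_\delta)\ge\delta^{1/8}$. For $|\nu|,|\mu|\le N_\delta$, let $\tau(\kappa(\nu),\kappa(\mu))$ be a tile $\sigma$ that maximizes $|G_\sigma[\nu,\mu]|$.

These coefficients have sum $\gamma_\nu\gamma_\mu+O(\delta)$, and $\gamma_\nu\gamma_\mu\ge\delta^{1/4}$. So the chosen coefficient has modulus at least $\gamma_\nu\gamma_\mu/(2|\Sigma|)$. The last relation in E3) then bounds all the others, and we obtain
$$\big|G_\sigma[\nu,\mu]-\gamma_\nu\gamma_\mu\mathbf 1_{\tau(\kappa(\nu),\kappa(\mu))=\sigma}\big|\le\frac{C\delta}{\gamma_\nu\gamma_\mu}.$$
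By E6), it follows that
$$\big|Z_i[\nu]-\gamma_\nu\,\mathrm{dig}_i\tau(\kappa(\nu),0)\big|\le C\delta/\gamma_\nu\qquad(|\nu|\le N_\delta).\tag{4.8}$$

A forbidden pair in $\tau$ would give a product in E5) of modulus at least $\delta^{3/4}/C$. A forbidden boundary tile would give a coefficient in E4) of modulus at least $\delta^{1/4}/C$. Both are impossible for small $\delta$. Likewise, (4.8) and the equation for $Z_0$ force $\mathrm{dig}_0\tau(j,0)=\mathfrak a_j$.

Thus $\tau$ is a tiling, of side
$$\binom{N_\delta+D}{D}\ge C^{-1}\big(\log_2(1/\delta)\big)^{r+1/2}.$$
For small $\delta$ this is at least $k^r$, where $k=\lceil\log_2(1/\delta)\rceil$. By Claim 4.1(b),
$$\operatorname{dist}(\eta^k(\tau),K)\le C\delta.\tag{4.9}$$

*Step 3: the output.* By E7), Step 1, (4.6) and the bound $\|Z_i\|\le M$,
$$\eta_i=\operatorname{Re}\sum_\nu2^{-\kappa(\nu)-1}\frac{Z_i[\nu]}{\gamma_\nu}+O(\delta).$$
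Since $\kappa(\nu)\ge|\nu|^D/D!$ and $D>2$, the sum $C_*=\sum_\nu2^{-\kappa(\nu)}\gamma_\nu^{-9}$ is finite.

For $|\nu|>N_\delta$ we have $1\le\delta\gamma_\nu^{-8}$, so these indices contribute at most $MC_*\delta$. For $|\nu|\le N_\delta$, replace $Z_i[\nu]/\gamma_\nu$ by the corresponding digit of $\tau$. By (4.8), this changes the sum by at most $CC_*\delta$. The digits with $\kappa(\nu)\ge k$ contribute at most $2^{-k}\le\delta$. Therefore $\eta=\eta^k(\tau)+O(\delta)$, and (4.9) proves (b). □

### 4.4. Exact steering

**Claim 4.4.** *Fix a Gaussian family on $\mathbb C^N$ and an integer $J$. For every sufficiently large $\varrho$ and all $F_1,\dots,F_J$ in the family, there is a measurable $(a,b):[1,\frac32]\to\mathbb C^N\times\mathbb C^J$ with $|a|_1+|b|_1\le1$ such that $p(s)=\int_s^{3/2}a$ satisfies $p(1)=0$ and*
$$F_j(\zeta)=\varrho\int_1^{3/2}e^{\zeta\cdot p(s)}b_j(s)\,ds\qquad(\zeta\in\mathbb C^N,\ 1\le j\le J).$$

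*Proof.* We produce one monomial at a time. Given $\nu\in\mathbb N^N$, put $m=|\nu|+2$ and define frequencies $\omega_i=m^N+m^{i-1}$ for $1\le i\le N$.

Suppose that $\mu\in\mathbb N^N$ and $\omega\cdot\mu=\omega\cdot\nu$. Then $m^N|\mu|\le\omega\cdot\nu<m^N(|\nu|+1)$, so $|\mu|<m$. Comparing digits in base $m$ gives $\mu=\nu$. Consequently, for the loop $p_\chi=\rho(e^{\mathrm i\omega_1\chi},\dots,e^{\mathrm i\omega_N\chi})$,
$$\frac1{2\pi}\int_0^{2\pi}e^{\zeta\cdot p_\chi}e^{-\mathrm i(\omega\cdot\nu)\chi}\,d\chi=\frac{\rho^{|\nu|}\zeta^\nu}{\nu!}.\tag{4.10}$$

Take $l=\epsilon m^{-N-1}$ and $\rho=\epsilon^2m^{-2N-1}$, where $\epsilon>0$ depends only on $N$ and $J$. Since $\sum_\nu m^{-N-1}<\infty$, for small $\epsilon$ we can assign to the pairs $(j,\nu)$ disjoint subintervals of $[1,\frac32]$ of length $3l$.

On the first third of its interval, let $p$ move linearly from $0$ to $\rho(1,\dots,1)$. On the second third, let it run through the loop, with $\chi$ increasing uniformly from $0$ to $2\pi$. On the last third, let it return linearly to $0$. Outside these intervals put $p=0$. Then $p$ is Lipschitz, and $a=-\dot p$ satisfies $|a|_1\le8\pi N\epsilon\le\frac12$ for small $\epsilon$.

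On the middle third assigned to $(j,\nu)$, put
$$b_j=\frac{\nu!\,F_j[\nu]}{\varrho\,l\,\rho^{|\nu|}}\,e^{-\mathrm i(\omega\cdot\nu)\chi}.$$
All other values of $b$ are zero. By (4.10), this interval contributes exactly $F_j[\nu]\zeta^\nu$.

Finally, $\nu!/(l\rho^{|\nu|})\le e^{Cm\log m}$. The Gaussian bound therefore gives $|b|_1\le C/\varrho\le\frac12$ for large $\varrho$. □

### 4.5. The minimax problem

List the unknowns of Subsection 4.3 as $F_1,\dots,F_J$. Choose $N$ at least as large as the number of variables in any unknown or equation. We regard each unknown as the restriction of a function on $\mathbb C^N$ to a coordinate subspace, and each equation as an identity in $\zeta\in\mathbb C^N$. Exact solutions are extended independently of the extra variables. Add the $\ell$ expressions $Y_i(\frac12,1,\dots,1)$ to the list of terms. They occur in no equation.

**Dynamics.** The parameter $\alpha$ consists of $\alpha',\alpha''\in[-1,1]^N$, a number $\alpha_0\in[-1,1]$, and further numbers $\varepsilon_i,\varepsilon'_j\in[-1,1]$ that occur only in the cost. Put $\zeta=2(\alpha'+\mathrm i\alpha'')$.

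The first $q$ state coordinates $y$ satisfy $\dot y=0$. For each term $\mathsf T=F_j(\pi(\zeta))$ we take four complex states:
$$\dot X_1=(\pi(\zeta)\cdot a)X_1+\varrho b_j,\qquad\dot X_2=(\pi(\zeta)\cdot a)X_2+\alpha_0\varrho b_j,\qquad\dot X_3=\varrho b_{\mathsf T},\qquad\dot X_4=\varrho b'_{\mathsf T}.$$
Here $a\in\mathbb C^N$ and $b_1,\dots,b_J\in\mathbb C$ are common controls, while $b_{\mathsf T},b'_{\mathsf T}\in\mathbb C$ are used for this term only. The gain $\varrho$ is a large integer.

We also take a *clock term* $\mathsf T_0=2-t$. Its four states satisfy $\dot X_1=1$, $\dot X_2=\alpha_0$, and the same equations as above for $X_3,X_4$.

The matrices act by complex multiplication on separate coordinates, so they commute. They vanish on the clock states, which carry the only drift. Thus B1) and B2) hold, and $c$ is as in (iii).

For any control, define
$$F_j(\zeta)=\varrho\int_t^2e^{\zeta\cdot p(s)}b_j(s)\,ds.$$
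These functions are entire, and $\|F_j\|\le M:=2\varrho e^2$. They give a value to every term.

To read this value despite the unknown initial state, define the linear functions of the state
$$\hat{\mathsf T}=X_1-X_3,\qquad U_{\mathsf T}=X_2-X_4-\alpha_0\hat{\mathsf T}.$$
Write $X_i^0$ for the initial values, and put $E=e^{\pi(\zeta)\cdot p(t)}$, with $E=1$ for the clock. At the final time, $X_1=EX_1^0+\mathsf T$ and $X_2=EX_2^0+\alpha_0\mathsf T$. Hence
$$U_{\mathsf T}=(EX_2^0-X_4)+\alpha_0(\mathsf T-\hat{\mathsf T}).\tag{4.11}$$
Neither bracket depends on $\alpha_0$. For every $\zeta$, it follows that
$$|\mathsf T-\hat{\mathsf T}|\le\max_{\alpha_0=\pm1}|U_{\mathsf T}|.\tag{4.12}$$

**Cost.** Let $U_1,U_2,\dots$ list the real and imaginary parts of all the $U_{\mathsf T}$, and of all the defects with each term $\mathsf T$ replaced by $\hat{\mathsf T}$. Define $\hat\eta$ from $\eta$ by the same replacement, and put $\hat w=(2-\operatorname{Re}\hat{\mathsf T}_0,y)$. For a large integer $\Lambda$, set
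$$g=\frac{1+\varepsilon_0}{2}\Big(\hat\eta_\ell+L\sum_{i=1}^{\ell-1}\varepsilon_i(\hat w_i-\hat\eta_i)+\Lambda\sum_j\varepsilon'_jU_j\Big).\tag{4.13}$$
This cost has degree at most two in the state. It satisfies B3) in case (i) and B3′) in case (ii).

Fix $(t,z)\in\mathcal B$, and put $w=(t,y)$.

**Upper bound.** By Claim 4.3(a), there is an exact solution with output $(w,v(w))$. Use the zero control on $[t,1]$, and produce this solution on $[1,\frac32]$ by Claim 4.4. On $[\frac32,2]$, use only the controls $b_{\mathsf T},b'_{\mathsf T}$, and steer each $X_3$ to $X_1^0$ and each $X_4$ to $X_2^0$. We fix $\varrho$, independently of $(t,z)$, so large that Claim 4.4 applies and all these real coordinates can be moved by up to $4$ in the available time.

Since $p(t)=0$, we get $\hat{\mathsf T}=\mathsf T$ for all terms and $U_j=0$ for all $j$. The bracket in (4.13) equals $v(w)\ge0$ for every $\alpha$. So this control has cost $v(w)$.

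**Lower bound.** Take any control, and let $\delta=\max_{\zeta,\alpha_0}\sum_j|U_j|$ at the final time. By (4.12), $|\mathsf T-\hat{\mathsf T}|\le\delta$ for every term. All terms and final states are bounded independently of the control. Hence the true defects of $F_1,\dots,F_J$ have modulus at most $C\delta$ on the range of $\zeta$.

This range contains the polydisc of radius $2$. By Cauchy's inequalities, the defects have norm at most $2^NC\delta$. Claim 4.3(b) now gives $\operatorname{dist}(\eta,K)\le C\delta$.

Every $(w',h)\in K$ satisfies $h+L|w-w'|_1\ge v(w)$. Choose $\zeta$ and $\alpha_0$ attaining $\delta$, take $\varepsilon_0=1$, and choose the other signs to maximize (4.13). Then
$$\max_\alpha g\ \ge\ \eta_\ell+L\sum_{i<\ell}|w_i-\eta_i|-C\delta+\Lambda\delta\ \ge\ v(w)+(\Lambda-C')\delta.$$
The constant $C'$ does not depend on $\Lambda$, on the control, or on $(t,z)\in\mathcal B$. Take $\Lambda\ge C'$. Then $V(t,z)=v(w)$, and the control used for the upper bound is optimal.

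**A known parameter.** Fix $\alpha$. Modify that optimal control only for the term $Y_\ell(\frac12,1,\dots,1)$, steering $X_3$ to $X_1^0+2$ and $X_4$ to $X_2^0+2\alpha_0$. By (4.11), all the $U_j$ still vanish at this $\alpha$, while $\hat\eta_\ell=v(w)-1\le0$. Hence $W(t,z,\alpha)\le0$. Equality holds when $\varepsilon_0=-1$, so $\max_\alpha W=0$. This completes the proof of Theorem 3.2. □

## 5. Consequences for the Value Function

### 5.1. Regularity and dynamic programming

**Corollary 5.1.** *There is a polynomial problem with the following properties on the box $\mathcal B$, where $q=1$.*

*(a) $V\ge1$ and $\max_\alpha W=0$.*

*(b) At no interior point, and for no $\epsilon>0$, does $V(t,\cdot)$ have a first-order expansion with remainder $O(|z-z_0|^{1+\epsilon})$. In particular, $V$ is nowhere twice differentiable, and on no open set is it a difference of convex functions.*

*(c) In every nonempty open subset, the points where $V$ is not differentiable form a set of Hausdorff dimension $n+1$.*

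*(d) Along some optimal process for $(P_{0,0})$, for every $\alpha$, the function $s\mapsto V(s,x(s,\alpha))$ is monotone on no subinterval of $[0,1]$.*

*(e) Almost everywhere, $V_t+\nabla_zV\cdot f(z,u,\alpha)$ is independent of $(u,\alpha)$. It takes each of the values $1$ and $-1$ on a set of positive measure in every nonempty open subset.*

By (e), $V$ satisfies neither Hamilton–Jacobi inequality, however one minimizes, maximizes or averages over $u$ and $\alpha$.

*Proof.* Put $m_0=0$ and $m_j=m_{j-1}+j+1$. The $j$th *block* of $x\in[0,1]$ consists of its binary digits in positions $m_{j-1}+1,\dots,m_j$. Call it *null* if all these digits are zero. This happens on a set of measure $2^{-j-1}$, so the number $\mathcal N(x)$ of null blocks is finite almost everywhere. Define
$$\varphi(x)=\int_0^x(-1)^{\mathcal N(s)}ds,\qquad Q_j=\prod_{i>j}(1-2^{-i}).$$
Then $Q_j>0$ and $Q_j\to1$.

Call a dyadic interval of length $2^{-m_j}$ an interval of *level* $j$. On it, the mean of $\varphi'$ is $\pm Q_j$, according to the parity of the number of null blocks among the first $j$.

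More generally, consider a dyadic interval of length $2^{-i}$, with $m_{j-1}\le i<m_j$. The mean is $\pm Q_j$ if the known part of block $j$ contains a one, and $\pm(1-2^{1+i-m_j})Q_j$ otherwise. The sign is determined by the first $j-1$ blocks. For $x\in2^{-k}\mathbb Z$, the interval $[0,x]$ is a union of at most $k$ dyadic intervals of length at least $2^{-k}$. Also, $O(k)$ factors determine $Q_j$ to $k$ digits. So $\varphi$ is computable in polynomial time.

Apply Theorem 3.2 to $v(t,y)=3+\varphi(t)+\varphi(y)$. This gives (a).

In each interval of level $j$, the first two subintervals of level $j+1$ have mean slopes $Q_{j+1}$ and $-Q_{j+1}$, in some order. The corresponding second difference of $\varphi$ has modulus $2Q_{j+1}2^{-m_{j+1}}$. Since $m_{j+1}/m_j\to1$, this is not $O(2^{-(1+\epsilon)m_j})$. This proves the first statement of (b), and the last follows from Alexandrov's theorem.

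The same observation shows that $\varphi'$ takes both values $\pm1$ on sets of positive measure in every interval. Since $\dot y=0$ in the construction, the expression in (e) equals $\varphi'(t)$, which proves (e). For (d), take an optimal control that vanishes on $[0,1]$. There $x(s,\alpha)=s\,c(\alpha)$ stays in the box, and $V(s,x(s,\alpha))=3+\varphi(s)$.

If $x$ has infinitely many null blocks, the mean slopes on the level intervals containing $x$ accumulate at both $1$ and $-1$. So $\varphi$ is not differentiable at $x$. Prescribe any finite string of initial digits, and require block $j$ to be null whenever $j$ is a large power of two. The prescribed positions have density zero. By the mass distribution principle, applied to independent fair choices of the other digits, the resulting set has dimension one. Taking its product with a box in the other $n$ variables proves (c). □

### 5.2. Duality and the number of parameters

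The following results use both directions of Theorem 3.2. Let $\mathcal V$ be the class of functions represented by polynomial problems.

For a binary word $\omega$ of length $j$, let $I_\omega$ be the interval with left endpoint $2^{-j-1}(1+\sum_{i=1}^j\omega_i2^{-i})$ and length $2^{-2j-1}$. Let $y_\omega$ be its midpoint. These intervals have disjoint interiors.

**Corollary 5.2.** *(a) A set $\mathcal S$ of binary words is in NP if and only if some polynomial problem satisfies*
$$V(0,(y_\omega,0))=-4^{-|\omega|-1}\mathbf 1_{\omega\in\mathcal S}\qquad\text{for all }\omega.\tag{5.1}$$

*(b) The class $\mathcal V$ is closed under $v\mapsto-v$ if and only if $\mathrm{NP}=\mathrm{coNP}$.*

*(c) For every $d$, some function in $\mathcal V$ on $[0,1]^2$ is represented by no polynomial problem whose cube has dimension at most $d$. This holds whatever the degrees of the data and the dimensions of the state and control.*

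Part (b) concerns exact duality. It says that every min–max value in the class is the max–min value of another problem with data of the same type, the control now maximizing, precisely when NP = coNP.

*Proof.* (a) For $\mathcal S\in\mathrm{NP}$, put $v_{\mathcal S}(t,y)=-\operatorname{dist}(y,\partial I_\omega)$ if $y\in I_\omega$ with $\omega\in\mathcal S$, and $v_{\mathcal S}=0$ elsewhere. This function is Lipschitz.

For dyadic $y>0$, a word with $y\in I_\omega$ can be read from the digits of $y$. The inequality $v_{\mathcal S}(t,y)\le h$ holds exactly when $h\ge0$, or when $h\ge-\operatorname{dist}(y,\partial I_\omega)$ and $\omega\in\mathcal S$. Thus $v_{\mathcal S}$ has an NP epigraph, and Theorem 3.2 gives (5.1).

Conversely, assume (5.1). By Theorem 3.2, the restriction of $V$ to $[0,1]^{1+n}$ has a set $\mathcal L\in\mathrm{NP}$ satisfying (2.2). Then $\omega\in\mathcal S$ if and only if
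$$\big(2|\omega|+3,\ (0,y_\omega,0),\ -4^{-|\omega|-1}\big)\in\mathcal L.\tag{5.2}$$

(b) If $-v_{\mathcal S}$ has an NP epigraph, the query $(2|\omega|+3,(0,y_\omega),0)$ is accepted exactly when $\omega\notin\mathcal S$. So closure under change of sign implies NP = coNP.

Conversely, suppose NP = coNP, and let $\mathcal L$ satisfy (2.2) for $v$. The queries $(k,w,h)$ with $(k+1,w,-h-2^{-k})\notin\mathcal L$ form a set in NP that satisfies (2.2) for $-v$. Hence $-v\in\mathcal V$.

(c) By F3), choose $\mathcal S\in\mathrm{NP}$ that is not recognizable in nondeterministic time $O(j^{c_0d})$. Then $v_{\mathcal S}\in\mathcal V$. If a polynomial problem with at most $d$ parameters represented it, (4.2) and (5.2) would recognize $\mathcal S$ within that time. □

## 6. Closing Remarks and Future Perspectives

Of the three properties of the minimax value function stated in [4], only Lipschitz continuity holds in general. Within the commutative bilinear class, the only further restriction on the functions represented is the computational one in Theorem 3.2. Proposition 3.1 shows that the irregularity arises in the passage from finite parameter sets to a continuum. Each finite subproblem of the example in Corollary 5.1 has a subanalytic value function.

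The theorem prescribes $V$ only away from the final time. Some restriction of this kind is necessary, because $V(T,\cdot)=\max_\alpha g(\cdot,\alpha)$ is locally semiconvex.

Two questions are not settled here.

- The necessity proof uses B2) and the shape of $\Omega$, through Lemma 2.2. We do not claim that the NP upper bound holds for general polynomial dynamics.
- We have not tried to minimize the dimensions, which are large. It would be interesting to know whether a single real parameter already allows the behaviour in Corollary 5.1.

## References

[1] R. B. Vinter, Minimax optimal control, SIAM J. Control Optim. 44 (2005) 939–968.

[2] A. Scagliotti, Minimax problems for ensembles of control-affine systems, arXiv:2405.05782.

[3] M. S. Aronna, M. Palladino, O. Sierra, Dynamic programming principle and Hamilton–Jacobi–Bellman equation for optimal control problems with uncertainty, ESAIM Control Optim. Calc. Var. 32 (2026) 5.

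[4] P. G. Patzi Aquino, G. N. Silva, Dynamic programming approach for minimax control problems and optimality conditions, Commun. Optim. Theory 2026 (2026) 29.

[5] P. Cannarsa, C. Sinestrari, Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control, Birkhäuser, Boston, 2004.

[6] S. Łojasiewicz Jr., H. J. Sussmann, Some examples of reachable sets and optimal cost functions that fail to be subanalytic, SIAM J. Control Optim. 23 (1985) 584–598.

[7] R. Hildebrand, L. Lokutsievskiy, M. Zelikin, Typicalness of chaotic fractal behaviour of integral vortexes in Hamiltonian systems with discontinuous right hand side, arXiv:1506.02320.

[8] H. Friedman, The computational complexity of maximization and integration, Adv. Math. 53 (1984) 80–98.

[9] K.-I. Ko, Complexity Theory of Real Functions, Birkhäuser, Boston, 1991.

[10] O. Bournez, D. S. Graça, A. Pouly, Polynomial time corresponds to solutions of polynomial ordinary differential equations of polynomial length, arXiv:1601.05360.

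[11] I. Kupka, Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds, Proc. Amer. Math. Soc. 16 (1965) 954–957.

[12] J. Denef, L. Lipshitz, Power series solutions of algebraic differential equations, Math. Ann. 267 (1984) 213–238.

[13] P. van Emde Boas, The convenience of tilings, in: Complexity, Logic, and Recursion Theory, Marcel Dekker, New York, 1997, 331–363.

[14] N. Khaneja, J.-S. Li, Noncommuting vector fields, polynomial approximations and control of inhomogeneous quantum ensembles, arXiv:quant-ph/0510012.

[15] A. Agrachev, Yu. Baryshnikov, A. Sarychev, Ensemble controllability by Lie algebraic methods, arXiv:1603.07133.

[16] J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Part I, J. Symbolic Comput. 13 (1992) 255–299.

[17] S. A. Cook, A hierarchy for nondeterministic time complexity, J. Comput. System Sci. 7 (1973) 343–353.

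[18] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.
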